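\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{cleveref}
\newtheorem*{restated}{Lemma~\ref{lem:concave}}

\title{A Short Proof that Elo-MMR Aligns Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A rating system should not reward its players for doing badly. Ebtekar and Liu proved such a guarantee for Elo-MMR: with the opponents' ratings held fixed, a better finish in any past round raises a player's current rating. In this paper, we give a simpler proof. Instead of following each entry of the player's stored history, we follow one function, the logarithmic derivative of their skill posterior. It obeys a three-term recurrence that preserves pointwise order, so the theorem reduces to one induction whose step is a chain of four comparisons. The proof uses only elementary calculus. It gives strict monotonicity, allows ties, and treats Elo-MM$\chi$, Elo-MMR($\rho$) for all $\rho\in[0,\infty]$, and general log-concave performance models at once.
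\end{abstract}

\maketitle

\section{Introduction}

Players of chess, video games and programming contests care about their ratings, and some will lose on purpose if it pays. It sometimes does. The Glicko-2 and TopCoder systems amplify the rating changes of erratic players, who can profit from a well-timed run of bad results~\cite[Section~5.1]{EL21}. Even in the classical Elo system, a win can leave a player worse off~\cite{L18}. Other manipulations have also been studied, such as choosing one's opponents~\cite{BZ22} and rigging games within a group~\cite{S24}.

The Elo-MMR system of Ebtekar and Liu~\cite{EL21} was designed to resist deliberate underperformance in contests with many players. Its main guarantee is the \emph{aligned incentives} theorem~\cite[Theorem~5.5]{EL21}. The difficulty in proving it is that the system has memory. A rating depends on every past performance estimate, and it feeds back both into later estimates and into the center of a Gaussian factor of the posterior.

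The original proof, which is the only one we know of, handles these dependencies in layers. It imports the theorem that a log-concave density has log-concave distribution and survival functions, and deduces that wins, draws and losses are correctly ordered (Lemma~3.1 there). It then shows that performance estimates exist and are monotonic (Theorem~3.2, Lemmas~5.1 and~5.3). An inner induction, which tracks the Gaussian center as an average of old ratings, shows that the rating is monotonic in every past performance (Lemma~5.4). An outer induction applies this result in each later round.

\paragraph{Our contributions}
We prove the same theorem with a different invariant: better results give a pointwise larger logarithmic derivative of the posterior. This invariant passes from one round to the next without reference to anything earlier. The inner induction, the lemma that it proves, and the tracking of the Gaussian center all disappear. So does the imported theorem, since the ordering of wins, draws and losses follows from two one-line integrals.

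The ingredients have precedents. Our invariant is the monotone likelihood ratio order, whose compatibility with exact Bayesian updates is classical~\cite{W79,M81}. The two integrals are a standard device in the study of log-concavity; see~\cite{BB05}. From~\cite{EL21} we keep the termwise comparison of performance equations, and we borrow the remark that skill evolution rescales the logarithmic derivative and adds a linear term. That remark serves there, in Theorem~4.1, to show that evolution leaves the rating unchanged. Our observation is that it also makes the stored history unnecessary for the incentive proof.

\paragraph{Organization}
\Cref{sec:system} defines the rating system. \Cref{sec:recurrence,sec:mono}, together with a short calculus lemma in the appendix, contain the entire proof. \Cref{sec:scope} covers some variants, and shows that the opponents' ratings do have to be held fixed.

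\section{The Elo-MMR rating system}
\label{sec:system}

We recall the algorithm of~\cite[Sections~3 and~4]{EL21}. Call a probability density $f$ \textbf{log-concave} if it is positive and continuously differentiable on $\mathbb R$, and its \textbf{log-derivative} $f'/f$ is strictly decreasing. This is the smooth, strict notion used in~\cite{EL21}. It includes the Gaussian and logistic densities.

Fix a player $i$, and number the rounds in which they compete $t=1,2,\ldots$. The system stores \textbf{centers} $p_0,p_1,\ldots$ for this player, with \textbf{weights} $w_0>0$ and $w_1,w_2,\ldots\ge0$. The total weight $W:=\sum_k w_k$ plays the role of an inverse variance. The player's \textbf{rating} is the zero of
\begin{equation}
\label{eq:belief}
G(x):=w_0(p_0-x)+\sum_{k\ge1}w_k\beta_k^2\,\psi_k(x-p_k),
\end{equation}
the log-derivative of their skill posterior ($-L'$ in~\cite{EL21}). Here $\psi_k$ is the log-derivative of a log-concave density with variance $\beta_k^2$, which models skill minus performance in round $k$.

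Write $G_t$ and $\mu_t$ for this function and its zero after round $t$. A newcomer has only the linear, or Gaussian, term: $G_0(x)=w_0(\mu_0-x)$. Round $t$ consists of three steps.

\paragraph{Skill evolution}
Given parameters $\gamma_t\ge0$ and $\rho\in[0,\infty]$, let $\kappa:=(1+\gamma_t^2W)^{-1}$ and $\theta:=\kappa^\rho$, with $\theta:=0$ if $\rho=\infty$. Put $w_G:=\theta w_0$ and $w_L:=(1-\theta)W$, and assign
\begin{gather*}
p_0\gets\frac{w_Gp_0+w_L\mu_{t-1}}{w_G+w_L},\qquad
w_0\gets\kappa(w_G+w_L),\\
w_k\gets\kappa\theta w_k\quad(k\ge1).
\end{gather*}

\paragraph{Performance estimation}
Each participant $j$ is given a log-concave density $f_j$. Its shape is determined by the round and by $j$'s total weight, and it is translated so as to be centered at $j$'s prior rating. With $F_j$ its distribution function, the \textbf{loss}, \textbf{draw} and \textbf{victory} terms are
\[
l_j:=\frac{-f_j}{1-F_j},\qquad d_j:=\frac{f_j'}{f_j},\qquad v_j:=\frac{f_j}{F_j}.
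\]
Let $r_j$ be $l_j$, $d_j$ or $v_j$ according as $i$ loses to, draws with, or beats $j$. Player $i$ draws with themself, and we write $d_i(x)=\varphi_t(x-\mu_{t-1})$ to display the translation. The \textbf{performance} $p_t$ is the zero of
\begin{equation}
\label{eq:perf}
Q_t(x):=\varphi_t(x-\mu_{t-1})+\sum_{j\ne i}r_j(x).
\end{equation}

\paragraph{Belief update}
The center $p_t$ is stored with weight $w_t:=1/\beta_t^2$. \Cref{eq:belief} now gives $G_t$, and hence $\mu_t$.

\medskip
Logistic densities yield Elo-MMR($\rho$). Gaussian densities yield Elo-MM$\chi$, whatever the value of $\rho$: in that case $G$ is linear with slope $-W$, and evolution just adds $\gamma_t^2$ to the variance $1/W$.

\section{Theoretical Properties}

Inequalities between functions are meant at every point. Call a function on $\mathbb R$ \textbf{crossing} if it is continuous, strictly decreasing, and takes both signs. Such a function has exactly one zero.

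\subsection{The effect of one round}
\label{sec:recurrence}

The rules for updating weights never consult a center, a rating or a ranking. Thus, once we know who takes part in each round, all weights and all the functions $\varphi_t$ are determined. We can now forget the stored history.

\begin{lemma}
\label{lem:rec}
There are constants $a_t,b_t\ge0$, independent of all ratings and rankings, such that
\begin{equation}
\label{eq:rec}
G_t(x)=a_tG_{t-1}(x)+b_t(\mu_{t-1}-x)+\psi_t(x-p_t).
\end{equation}
\end{lemma}

\begin{proof}
Evolution turns the term $w_0(p_0-x)$ into
\[\kappa\theta\,w_0(p_0-x)+\kappa w_L(\mu_{t-1}-x),\]
and multiplies every other term of \eqref{eq:belief} by $\kappa\theta$. The belief update adds $\psi_t(x-p_t)$. Take $a_t:=\kappa\theta$ and $b_t:=\kappa w_L$.
\end{proof}

The next lemma, proved in the appendix, is all that we need from log-concavity.

\begin{lemma}
\label{lem:concave}
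For any log-concave density, $d$ is crossing, $l<d<v$, and $l,v$ are continuous and strictly decreasing with $l(-\infty)=v(+\infty)=0$.
\end{lemma}

It follows that, round by round, the algorithm only ever solves for zeros of crossing functions. Indeed, $Q_t$ is continuous and strictly decreasing, and its first term is crossing. Its other terms satisfy $l_j\le r_j\le v_j$, so
\[Q_t(-\infty)\ge\varphi_t(-\infty)>0>\varphi_t(+\infty)\ge Q_t(+\infty).\]
In turn, \eqref{eq:rec} is a nonnegative combination of crossing functions with one coefficient equal to $1$, so it is crossing too.

\subsection{Aligned incentives}
\label{sec:mono}

Order the outcomes as loss $<$ draw $<$ win. When $i$ moves up the standings and the others keep their relative order, none of $i$'s outcomes gets worse and at least one gets better. Theorem~5.5 of~\cite{EL21} is therefore the case of the following statement in which a single round is altered.

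\begin{theorem}[Aligned Incentives]
\label{thm:mono}
Consider two histories in which each round has the same participants, and the same prior ratings for all players other than $i$. Mark the second history with tildes. If each of $i$'s outcomes is at least as good in the second history, then $\tilde\mu_t\ge\mu_t$ for all $t$. If, in addition, some outcome in round $s$ is better, then $\tilde\mu_t>\mu_t$ for all $t\ge s$.
\end{theorem}

\begin{proof}
The histories share $a_t,b_t,\varphi_t,\psi_t$ and the opponents' densities. Starting from $\tilde G_0=G_0$, we induct along the chain
\begin{align*}
\tilde G_{t-1}\ge G_{t-1}
&\implies\tilde\mu_{t-1}\ge\mu_{t-1}
\implies\tilde Q_t\ge Q_t\\
&\implies\tilde p_t\ge p_t
\implies\tilde G_t\ge G_t,
\end{align*}
where each step may use all the inequalities before it. The first and third steps hold because raising a crossing function moves its zero to the right. The second holds term by term in \eqref{eq:perf}, as $\varphi_t$ is strictly decreasing and $l_j<d_j<v_j$. The fourth holds term by term in \eqref{eq:rec}, as $a_t,b_t\ge0$ and $\psi_t$ is strictly decreasing.

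For the same reasons, a strict inequality anywhere in the chain makes the next one strict. A better outcome in round $s$ gives $\tilde Q_s>Q_s$, so all the inequalities from there on are strict.
\end{proof}

Since $\tilde G_t-G_t$ is the log-derivative of the ratio of the two posteriors, the proof shows that this ratio is nondecreasing. Better results thus raise the whole posterior in the likelihood ratio order.

\subsection{Variants and limitations}
\label{sec:scope}

The proof of \Cref{thm:mono} is complete. We now check that it survives the optional modifications proposed in~\cite{EL21}, and then examine its hypothesis.

\paragraph{Split ties}
Suppose each $d_j$ is replaced by $\lambda l_j+\nu v_j$ with $\lambda,\nu\in(0,1]$, for instance half a loss plus half a win. As $l_j<0<v_j$, the new term lies strictly between $l_j$ and $v_j$. It is crossing by \Cref{lem:concave}, so the proof is unchanged. (If $\lambda=0$ or $\nu=0$, an outright winner or an outright loser, respectively, has no performance estimate.)

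\paragraph{Subsampling}
The sum in \eqref{eq:perf} may be restricted to any set of opponents, provided that both histories use the same set.

\paragraph{History compression}
Suppose that, on a fixed schedule, the belief update also replaces an old term of \eqref{eq:belief} by $w_k(p_k-x)$ or $w_k(\mu_{t-1}-x)$, and merges it into the linear term. Then \eqref{eq:rec} no longer applies. However, $G_t(x)-\psi_t(x-p_t)$ is still a sum of fixed nonnegative multiples of fixed crossing functions, each evaluated at $x$ minus an earlier rating or performance. The fourth step of the chain then holds term by term, using the inequalities already obtained for those earlier values.

\paragraph{Opponents whose ratings respond}
The theorem fails if the opponents' ratings are recomputed in the altered history. Take Elo-MM$\chi$ with $\beta_t=1$ and $\gamma_t=0$, where newcomers have rating $0$ and weight $\varepsilon$. Each $f_j$ then has variance $1+1/W_j$, where $W_j$ is $j$'s total weight. Consider three two-player rounds, and let $\varepsilon\to0$.

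First, $i$ draws with another newcomer, so $p_1=\mu_1=0$. Second, $i$ beats a newcomer $j$. Since $f_i$ has variance below $2$, \eqref{eq:perf} gives $0<p_2<2v_j(0)\to0$, so $\mu_2\to0$. Meanwhile, $j$'s version of \eqref{eq:perf} converges pointwise to the loss term of a Gaussian with variance $2$, which is negative everywhere. Hence $j$'s performance and rating tend to $-\infty$. Third, $i$ draws with $j$. Now $p_3$ is a weighted average of their two ratings, with both inverse-variance weights in $(\frac12,1)$. Therefore
\[\mu_3=\frac{p_2+p_3}{3+\varepsilon}\to-\infty.\]
Had $i$ lost the second round, symmetry would reverse the sign of every rating. For small $\varepsilon$, then, $i$ finishes higher by losing.

\section{Conclusions}

Although Elo-MMR stores a growing list of performances, one round acts on the log-derivative of the posterior through a single order-preserving recurrence. The aligned incentives theorem follows by iterating it. The argument uses nothing about $a_t$ and $b_t$ except that they are nonnegative and do not depend on results, so a designer may choose other decay and transfer schedules without losing the guarantee. A natural next step is to bound how much a player can gain through their influence on opponents' ratings when every round is large.

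\appendix
\section*{Appendix}

\begin{restated}
For any log-concave density, $d$ is crossing, $l<d<v$, and $l,v$ are continuous and strictly decreasing with $l(-\infty)=v(+\infty)=0$.
\end{restated}

\begin{proof}
A positive density $f$ on $\mathbb R$ cannot be monotonic, so $d=f'/f$ takes both signs and is crossing. Thus $f$ is monotonic on each tail, and integrability forces $f(\pm\infty)=0$. This gives the two limits. Since $f'=d\cdot f$ with $d$ strictly decreasing,
\begin{align*}
f(x)&=\int_{-\infty}^x d(y)f(y)\,\mathrm dy>d(x)F(x),\\
-f(x)&=\int_x^{\infty}d(y)f(y)\,\mathrm dy<d(x)(1-F(x)).
\end{align*}
That is, $l<d<v$. Finally, $l<0<v$, so the quotient rule gives $l'=l(d-l)<0$ and $v'=v(d-v)<0$.
\end{proof}

\end{document}
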